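# A Sharp Lower Bound on Path-Following Complexity via Curvature Integrals in SDP and Symmetric Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kakihara, Ohara and Tsuchiya showed that, on a fixed symmetric cone program, the Mizuno-Todd-Ye predictor-corrector (MTY-PC) algorithm takes asymptotically $I_{PD}/\sqrt\beta$ iterations as the opening $\beta$ of the neighborhood tends to zero. Here $I_{PD}$ is a curvature integral along the central path. We determine how far this estimate can be undercut by arbitrary straight steps in the same neighborhood, for every $\beta\in(0,1/2]$. For strictly feasible programs with $m$ constraints over a symmetric cone of dimension $d>m$, the largest possible gain is $\Theta(D^{3/4})$, with absolute constants. Here $D=\min\{m,d-m,\gamma\}$, and $\gamma$ is the maximum of $\min\{\dim F,\operatorname{codim}F\}$ over the faces $F$ of the cone. For the worst $m$, the gain is $\Theta(n^{3/4})$ in LP with $n$ variables and $\Theta(n^{3/2})$ in SDP of order $n$. It is bounded for one second-order cone and unbounded for products of two, so the rank of the cone does not control it.

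**Keywords:** interior-point methods, curvature integral, straight line complexity, lower bounds, semidefinite programming, symmetric cone programs

## 1 Introduction

Let $\Omega$ be the cone of squares of a Euclidean Jordan algebra $V$ of dimension $d$ and rank $r$, with identity $e$. Consider the pair

$$(P)\quad \min\ \langle c,x\rangle\ \text{ s.t. }\ \mathcal Ax=b,\ x\in\Omega,\qquad\qquad (D)\quad \max\ b^Ty\ \text{ s.t. }\ \mathcal A^*y+s=c,\ s\in\Omega .$$

Throughout, $\mathcal A:V\to\mathbb R^m$ is surjective, $1\le m\le d-1$, and both problems are strictly feasible. We omit $y$, which is determined by $s$. The central path consists of the strictly feasible pairs $(x(\nu),s(\nu))$ with $x\circ s=\nu e$, $\nu>0$. With the duality gap $\mu=\langle x,s\rangle/r$ and the quadratic representation $Q$, its neighborhood of opening $\beta$ is

$$\mathcal N(\beta)=\{(x,s)\text{ strictly feasible}:\ \|Q_{x^{1/2}}s-\mu e\|\le\beta\mu\}.$$

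Writing a dot for $d/d\nu$, the curvature integral is

$$I_{PD}(\nu_f,\nu_i)=\int_{\nu_f}^{\nu_i}h_{PD}^{1/2}(\nu)\,d\nu,\qquad h_{PD}(\nu)=\|Q_{x^{-1/2}}\dot x\circ Q_{s^{-1/2}}\dot s\| .$$

In LP this integral is due to Sonnevend, Stoer and Zhao [10], and its relation to first-order methods was developed in [12, 13]. Monteiro and Tsuchiya [8] proved that the number $\#_{PD}$ of iterations in which the MTY-PC algorithm [7] reduces the gap from $\nu_i$ to $\nu_f$ satisfies

$$\#_{PD}(\nu_i,\nu_f,\beta)\sim I_{PD}(\nu_f,\nu_i)/\sqrt\beta\qquad(\beta\downarrow0) \tag{1}$$

when the curvature is nonzero. Kakihara, Ohara and Tsuchiya [5] extended (1) to SDP and symmetric cone programs. They also observed numerically that it remains accurate for openings as large as $1/2$.

We ask whether the right-hand side of (1) is a cost that every path-following method must pay. Let $\#_{\min}(\nu_i,\nu_f,\beta)$ be the least number of line segments contained in $\mathcal N(\beta)$ whose ranges of duality gaps cover $[\nu_f,\nu_i]$. This number bounds from below the iteration count of any method that takes straight steps in $\mathcal N(\beta)$, even if recentering is free. Put

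$$\gamma(\Omega)=\max_{F\text{ a face of }\Omega}\min\{\dim F,\ d-\dim F\},\qquad D=\min\{m,\ d-m,\ \gamma(\Omega)\}.$$

We prove that, for every $\Omega$, $m$ and $\beta\in(0,1/2]$,

$$\sup\ \frac{I_{PD}(\nu_f,\nu_i)/\sqrt\beta}{\#_{\min}(\nu_i,\nu_f,\beta)}=\Theta(D^{3/4}). \tag{2}$$

The supremum is over all data and all $0<\nu_f<\nu_i$, and the constants are absolute. We also show that the ratio is bounded by an absolute constant whenever $I_{PD}/\sqrt\beta\ge\log(\nu_i/\nu_f)$.

The closest earlier results concern LP. Allamigeon, Benchimol, Gaubert and Joswig [1] obtained iteration lower bounds by counting segments. Allamigeon, Dadush, Loho, Natura and Végh [2] called the minimum count the straight line complexity. They gave a method within a factor $\mathcal O(n^{1.5}\log n)$ of it in the wide neighborhood. Dadush, Ma, Natura and Végh [3] showed that the trust-region method of Lan, Monteiro and Tsuchiya [6] is optimal up to a constant factor in the $\ell_2$-neighborhood. Mut and Terlaky [9] studied the different question of how large $I_{PD}$ itself can be. To our knowledge, the exponent $3/4$ in (2) is new even in LP, and no bound on this ratio has been published for SDP.

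Two ideas from [2] lie behind our proof. A long segment splits the variables into two groups, and the constraint subspace can change its position relative to this splitting only a limited number of times. We use a differential version of the second idea, in which the splitting may rotate. We combine it with a dimension-free bound on the integral of the fourth power of the curvature along one segment. Hölder's inequality then produces the exponent $3/4$.

Section 2 derives the differential equations of the central path. Section 3 proves the lower bound on $\#_{\min}$, and Section 4 constructs programs that attain it. Section 5 specializes the result to LP, SDP and second-order cones. Section 6 concludes.

## 2 The Central Path in Symmetric Cone Programs

We use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$. For $x\in V$, the norms $\|x\|_1$, $\|x\|$ and $\|x\|_\infty$ are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of its eigenvalues. For operators on $V$, the symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. The letter $C$ and the constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $C$ may change from line to line.

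We need the following standard facts. For (J1)–(J4) see [4], and for (J5) see [11].

**(J1)** $\|L_x\|=\|x\|_\infty\le\|x\|$, $\ \|Q_x\|=\|x\|_\infty^2$, and $\langle x,y\rangle\le\|x\|_\infty\|y\|_1$.

**(J2)** Let $G$ be the identity component of the automorphism group of $\Omega$. It contains $Q_x$ for $x\succ0$, and its Lie algebra contains every $L_x$. Its elements fixing $e$ are orthogonal automorphisms of the algebra. For $g\in G$ we have $(gx)^{-1}=g^{-*}x^{-1}$. The spectrum of $Q_{x^{1/2}}s$ is unchanged by $(x,s)\mapsto(gx,g^{-*}s)$ and by exchanging $x$ and $s$.

**(J3)** The local norm $\|h\|_x=\|Q_{x^{-1/2}}h\|$ satisfies $\|gh\|_{gx}=\|h\|_x$. If $0\prec x\preceq\lambda y$, then $\|h\|_y\le\lambda\|h\|_x$.

**(J4)** Let $e_+$ be an idempotent and $e_-=e-e_+$. Then $V$ is the orthogonal sum of the eigenspaces $V_+,V_0,V_-$ of $L_{e_+-e_-}$ for the eigenvalues $1,0,-1$. We have $V_0\circ V_\pm\subseteq V_0$, $\ V_0\circ V_0\subseteq V_+\oplus V_-$ and $V_+\circ V_-=\{0\}$. The space $V_\pm$ is a subalgebra with identity $e_\pm$. The spaces $V_+$ that arise in this way are exactly the spans of the faces of $\Omega$.

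**(J5)** If a real function $\chi$ is smooth near the spectrum of $x$, then $x\mapsto\chi(x)$ is continuously differentiable there. Its derivative is self-adjoint, with eigenvalues among the first divided differences of $\chi$ on the spectrum. The gradient of $\operatorname{tr}\chi(x)$ is $\chi'(x)$. In particular, inversion is $4$-Lipschitz on $\{x\succeq e/2\}$.

Let $\mathcal L=\ker\mathcal A$. Differences of feasible pairs lie in $\mathcal L\times\mathcal L^\perp$, so $\mu$ is affine along feasible segments. We put $t=\log\nu$, write a prime for $d/dt$, and define

$$\kappa(t)=\nu^2h_{PD}(\nu),\qquad\text{so that}\qquad I_{PD}=\int\kappa^{1/2}\,dt .$$

Rescaling a program by an element of $G$ preserves $\kappa$ and membership in $\mathcal N(\beta)$.

We follow the central path in a moving frame. Let $g(t)\in G$ solve

$$g'=-L_p\,g,\qquad p:=gx',\qquad g(0)=Q_{x(1)^{-1/2}} .$$

Since $(gx-e)'=-L_p(gx-e)$, we have $gx=e$, and hence $g^{-*}s=\nu e$. By (J2), $g=kQ_{x^{-1/2}}$ with $k(t)$ an orthogonal automorphism. In particular the solution exists for all $t$.

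Let $P(t)$ be the orthogonal projection onto $g\mathcal L$, let $P^\perp$ be the complementary projection, and set

$$q=e-p,\quad z=p\circ q,\quad v=q-p,\quad J=L_v,\quad R=P^\perp-P,\quad B=P^\perp JP+PJP^\perp .$$

The elements $p,q,z,v$ share a Jordan frame, and $v^2=e-4z$.

**Lemma 2.1.** *We have $p=Pe$, $\ q=P^\perp e$, $\ \kappa=\|z\|$, and*

$$P'=\tfrac12B,\qquad p'=Rz,\qquad z'=JRz,\qquad \nu^2\|\ddot x\|_x\le2\kappa . \tag{3}$$

*Either $\kappa\equiv0$, or $\kappa>0$ everywhere and*

$$|\kappa'|\le\kappa\sqrt{1+4\kappa},\qquad \Big|\Big(\log\frac{\kappa}{1+2\kappa}\Big)'\Big|\le1 . \tag{4}$$

*Proof.* Differentiating $s=\nu g^*e$ gives $\nu^{-1}g^{-*}s'=e-p=q$. Thus $p\in g\mathcal L$ and $q\in(g\mathcal L)^\perp$, which proves the first two identities. Moreover $p=\nu kQ_{x^{-1/2}}\dot x$ and $q=\nu kQ_{s^{-1/2}}\dot s$, so $\|z\|=\kappa$.

Differentiating $Pgh=gh$ for $h\in\mathcal L$ gives $P'P=-P^\perp L_pP=\frac12P^\perp JP$. Adding the adjoint gives $P'=B/2$. Since $v\circ p=2z-p$ and $v\circ q=q-2z$, we get $p'=P'e=Rz$. Then $z'=(p-p^2)'=v\circ p'=JRz$. Also

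$$\nu^2g\ddot x=g(x''-x')=p'+p^2-p=-2Pz,$$

which completes (3).

The equation $z'=JRz$ is linear in $z$, so $z$ vanishes everywhere or nowhere. Finally, (4) follows from $\|J\|\le\sqrt{1+4\kappa}\le1+2\kappa$. □

## 3 Curvature Integrals and a Lower Bound on Iteration Complexity

The main result of this section is the following.

**Theorem 3.1.** *Let $\beta\in(0,1/2]$ and $0<\nu_f<\nu_i$. Put $K=\#_{\min}(\nu_i,\nu_f,\beta)$. Then*

$$\frac{I_{PD}(\nu_f,\nu_i)}{\sqrt\beta}\ \le\ C\,K\,\min\Big\{D,\ 1+\frac{\log(\nu_i/\nu_f)}{K}\Big\}^{3/4}.$$

The proof has three parts. Lemma 3.2 bounds $\kappa$ pointwise along one segment. Lemma 3.3 bounds $\int\kappa^2dt$ along a long segment, independently of its length. Lemmas 3.4 and 3.5 pass from $\int\kappa^2dt$ to $\int\kappa^{1/2}dt$, and only they involve $D$. We may assume $\kappa>0$.

In the next two lemmas, $(\bar x(\nu),\bar s(\nu))$, $\nu_1\le\nu\le\nu_0$, is a segment in $\mathcal N(\beta)$ with $\beta\le1/2$, parametrized affinely by its gap. We write $t_j=\log\nu_j$ and $T=t_0-t_1>0$. A routine proximity estimate, proved as Lemma 3.6 at the end of the section, gives

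$$\tfrac12x(\nu)\preceq\bar x(\nu)\preceq2x(\nu),\qquad\|\bar x(\nu)-x(\nu)\|_{x(\nu)}\le2\beta, \tag{5}$$

and the same relations for $\bar s$ and $s$.

**Lemma 3.2.** *With $\tau=\min\{T,1\}$, we have $\kappa=\mathcal O(\beta/\tau^2)$ on $[t_1,t_0]$.*

*Proof.* Fix $\nu\in[\nu_1,\nu_0]$ and $g=g(\log\nu)$. One of the numbers $\nu\exp(\pm\tau/2)$ lies in $[\nu_1,\nu_0]$. Hence $(1+2\sigma)\nu\in[\nu_1,\nu_0]$ for some $\sigma\in\{\pm\tau/8\}$. Write

$$\tilde x_\alpha=g\,\bar x((1+\alpha)\nu)=\tilde x_0+\alpha\xi,\qquad \tilde s_\alpha=\nu^{-1}g^{-*}\bar s((1+\alpha)\nu)=\tilde s_0+\alpha\eta,$$

where $\xi\in g\mathcal L$ and $\eta\in(g\mathcal L)^\perp$. Let $(X_\alpha,S_\alpha)$ be the central pair with gap $(1+\alpha)\nu$, scaled in the same way. Then $S_\alpha=(1+\alpha)X_\alpha^{-1}$.

Let $\alpha$ lie between $0$ and $\sigma$. We have $\tilde x_\alpha=\frac12(\tilde x_0+\tilde x_{2\alpha})\succeq e/4$, and likewise $\tilde s_\alpha\succeq e/4$. By (5), $X_\alpha,S_\alpha\succeq e/8$, and therefore $X_\alpha,S_\alpha\preceq9e$. Using (5) and (J3), we obtain

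$$0\prec\tilde x_\alpha,\tilde s_\alpha\preceq18e,\qquad \|\tilde x_\alpha-X_\alpha\|\le18\beta,\qquad\|\tilde s_\alpha-S_\alpha\|\le18\beta .$$

It follows that $\|\xi\|_\infty,\|\eta\|_\infty=\mathcal O(1/\tau)$ and $\|\tilde x_\alpha\circ\tilde s_\alpha-(1+\alpha)e\|=\mathcal O(\beta)$.

The expression inside the last norm is quadratic in $\alpha$. Interpolating it at $0,\sigma/2,\sigma$ gives

$$\|\xi\circ\tilde s_0+\tilde x_0\circ\eta-e\|=\mathcal O(\beta/\tau),\qquad\|\xi\circ\eta\|=\mathcal O(\beta/\tau^2).$$

Since $\|\tilde x_0-e\|,\|\tilde s_0-e\|\le2\beta$, we get $\|\xi+\eta-e\|=\mathcal O(\beta/\tau)$. Applying $P$ and $P^\perp$ shows that $\|\xi-p\|$ and $\|\eta-q\|$ are $\mathcal O(\beta/\tau)$. Expanding $p\circ q$ around $\xi\circ\eta$ and using (J1) proves the lemma. □

**Lemma 3.3.** *If $T\ge1$, then $\int_{t_1}^{t_0}\kappa^2\,dt=\mathcal O(\beta^2)$.*

*Proof.* Rescale the program so that $x(\nu_1)=e$ and $s(\nu_1)=\nu_1e$. In a suitable Jordan frame, $x(\nu_0)$ has eigenvalues $\exp(T/2+\lambda_i)$ and $s(\nu_0)$ has eigenvalues $\nu_1\exp(T/2-\lambda_i)$. Put $\theta_i=T/2-|\lambda_i|$. We prove three estimates, which together give the lemma.

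i) *$\int\kappa^2dt\le C\sum_i\theta_i$.*

Let $p_i$ be the eigenvalues of $p$, and put $\delta_i=\frac12-|p_i-\frac12|$. The eigenvalues of $z$ are $\delta_i(1-\delta_i)$, and their sum is $\langle p,q\rangle=0$. Hence

$$\sum_i\delta_i^2=\sum_i\delta_i=\frac r2-\Big\|p-\frac e2\Big\|_1 . \tag{6}$$

Also $0<1-\delta_i\le\frac12+\frac12\|v\|_\infty\le1+\kappa$, which is $\mathcal O(1)$ by Lemma 3.2. Thus $\kappa^2\le C\sum_i\delta_i^2$.

Let $u(t)=(\nu_1/\nu)^{1/2}x(\nu)$. Then $Q_{u^{-1/2}}u'$ has the same spectrum as $p-e/2$. For $\chi(\lambda)=\sqrt{\lambda^2+\sigma^2}$ with $\sigma>0$, (J5) and (J1) give

$$\frac{d}{dt}\operatorname{tr}\chi(\log u)=\big\langle\chi'(\log u),\,Q_{u^{-1/2}}u'\big\rangle\le\Big\|p-\frac e2\Big\|_1 .$$

Integrating and letting $\sigma\downarrow0$ yields $\sum_i|\lambda_i|\le\int\|p-e/2\|_1dt$. With (6), this gives $\int\sum_i\delta_i^2\,dt\le\sum_i\theta_i$.

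ii) *$\sum_i\theta_i^2=\mathcal O(\beta^2)$.*

Write $\nu_*=\sqrt{\nu_0\nu_1}=\omega_0\nu_0+\omega_1\nu_1$, where $\omega_0=1/(1+\exp(T/2))$ and $\omega_1=1-\omega_0$. Let $\hat x=\sum_j\omega_jx(\nu_j)$ and $\hat s=\sum_j\omega_js(\nu_j)$. These share a Jordan frame. Direct multiplication shows that the eigenvalues of $W=Q_{\hat x^{1/2}}\hat s/\nu_*$ are

$$\cosh^2(\lambda_i/2)\big/\cosh^2(T/4).$$

We have $\omega_jx(\nu_j)\preceq\hat x$. So (J3) and (5), applied at the two endpoints, give

$$\tfrac12\hat x\preceq\bar x(\nu_*)\preceq2\hat x,\qquad\|\bar x(\nu_*)-\hat x\|_{\hat x}\le4\beta,$$

and similarly for $\hat s$. Now apply (5) at $\nu_*$, and let $g=g(\log\nu_*)$. The elements $X=g\hat x$ and $S=\nu_*^{-1}g^{-*}\hat s$ have spectra in $[1/4,4]$ and lie within $\mathcal O(\beta)$ of $e$. Therefore

$$Q_{X^{1/2}}S=X+Q_{X^{1/2}}(S-e)$$

lies within $\mathcal O(\beta)$ of $e$ and is at least $e/16$. It has the same spectrum as $W$, so $\|\log W\|=\mathcal O(\beta)$. With $\psi(\lambda)=2\log\cosh(\lambda/2)$, this reads

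$$\sum_i\big(\psi(|\lambda_i|)-\psi(T/2)\big)^2=\mathcal O(\beta^2).$$

The function $\psi$ is convex, $\psi(0)=0$, and $T\ge1$. Hence every secant of $\psi$ through $T/2$ and another point of $[0,\infty)$ has slope at least $2\psi(1/2)>0$. This proves ii).

iii) *$\sum_i\theta_i=\mathcal O(\sum_i\theta_i^2)$.*

The relation $\langle x(\nu_0)-x(\nu_1),s(\nu_0)-s(\nu_1)\rangle=0$ says that $\sum_i\cosh\lambda_i=r\cosh(T/2)$. Substituting $|\lambda_i|=T/2-\theta_i$ gives

$$\tanh(T/2)\sum_i\sinh\theta_i=\sum_i(\cosh\theta_i-1).$$

By ii), $|\theta_i|=\mathcal O(1)$. So $\sinh\theta_i-\theta_i$ and $\cosh\theta_i-1$ are both $\mathcal O(\theta_i^2)$. Since $T\ge1$, iii) follows. □

We next consider a compact interval $U$ of values of $t$ on which $\kappa\le1/100$, and put $E=\int_U\kappa^2dt$. On $U$ the eigenvalues of $v$ have modulus between $\sqrt{1-4\kappa}$ and $\sqrt{1+4\kappa}$. We may therefore define

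$$\hat v=\operatorname{sgn}v=e_+-e_-,\qquad \hat J=L_{\hat v},\qquad H=P^\perp\hat JP .$$

Here $e_\pm(t)$ are complementary idempotents. The operator $H$ vanishes exactly when $g\mathcal L$ is a direct sum of subspaces of $V_+$, $V_0$ and $V_-$. From (J1), (J5) and $\|v'\|=2\kappa$, we have

$$\|J-\hat J\|\le3\kappa,\qquad\|\hat J'\|\le3\kappa,\qquad\|H\|\le1 . \tag{7}$$

The first of the next two lemmas says that $H$ is small most of the time. The second uses the fact that $\kappa^{1/2}$ is convex, quantitatively, wherever $H$ is small.

**Lemma 3.4.** $\int_U\|H\|_F^2\,dt\le D\,(4+450E)$.

*Proof.* Write $\hat J=\Pi_+-\Pi_-$, where $\Pi_\pm$ is the orthogonal projection onto $V_\pm$. These projections are continuous in $t$, so their ranks are constant on $U$.

Let $\Pi$ be one of them, of rank $a$. By (J4), $\min\{m,d-m,a,d-a\}\le D$. The rank of $P^\perp\Pi P=-P^\perp\Pi^\perp P$ is at most this minimum. Also $\operatorname{Tr}(P\Pi)$ lies between $\max\{0,a-m\}$ and $\min\{a,d-m\}$, and the length of that interval equals the same minimum. Consequently:

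- $\operatorname{rank}H\le2D$, so $\|H\|_*\le\sqrt{2D}\,\|H\|_F$;
- any two values of $\Phi=\operatorname{Tr}(P\hat J)$ on $U$ differ by at most $2D$.

We estimate the two terms of $\Phi'$. By (3) and (7),

$$\operatorname{Tr}(P'\hat J)=\operatorname{Tr}(JH)=\|H\|_F^2+\operatorname{Tr}\big((J-\hat J)H\big)\ge\|H\|_F^2-3\kappa\|H\|_* .$$

Differentiating $\hat v^2=e$ shows that $\hat v'\in V_0$. By (J4), $\hat J'=L_{\hat v'}$ has nonzero blocks only between eigenspaces of $\hat J$ whose eigenvalues differ by exactly one. Thus $\hat J'=[\hat J,Z]$ with $Z=[\hat J,\hat J']$, and $\|Z\|\le6\kappa$. Since $[P,\hat J]=H^*-H$,

$$|\operatorname{Tr}(P\hat J')|=|\operatorname{Tr}([P,\hat J]Z)|\le12\kappa\|H\|_* .$$

Altogether,

$$\Phi'\ge\|H\|_F^2-15\kappa\sqrt{2D}\,\|H\|_F\ge\tfrac12\|H\|_F^2-225D\kappa^2 .$$

Integration over $U$ proves the lemma. □

**Lemma 3.5.** $\int_U\kappa^{1/2}dt\le21\max_U\kappa^{1/2}+200\,D^{3/4}(4+450E)^{3/4}E^{1/4}$.

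*Proof.* We have $R'=-B$ and $RJR=J-2B$. Differentiating $z'=JRz$ therefore gives

$$z''=J^2z-3JBz+J'Rz .$$

Since $v$ and $z$ share a Jordan frame, $\|Jz\|^2\ge(1-4\kappa)\kappa^2$. Also $\|J'\|\le2\kappa$. Hence

$$\kappa\kappa''\ge\langle z,z''\rangle\ge\kappa^2\big(1-6\kappa-3\sqrt{1+4\kappa}\,\|B\|\big).$$

Put $\varphi=\kappa^{1/2}$. By (7), $\|B\|=\|P^\perp JP\|\le\|H\|+3\kappa$. Together with (4) and $\kappa\le1/100$, this gives

$$\frac{\varphi''}{\varphi}=\frac{\kappa''}{2\kappa}-\frac{(\kappa')^2}{4\kappa^2}\ge\frac14-4\kappa-2\|B\|\ge\frac3{20}-2\|H\|\ge\frac1{20}-10\|H\|^2 .$$

Thus $\varphi\le20\varphi''+200\|H\|^2\varphi$. By (4), $|\varphi'|\le0.51\varphi$, so the first term integrates to at most $21\max_U\varphi$. For the second, Hölder's inequality and $\|H\|\le1$ give

$$\int_U\|H\|^2\varphi\,dt\le\Big(\int_U\|H\|^{8/3}dt\Big)^{3/4}E^{1/4}\le\Big(\int_U\|H\|_F^2\,dt\Big)^{3/4}E^{1/4}.$$

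Now apply Lemma 3.4. □

*Proof of Theorem 3.1.* We first show that a single segment satisfies

$$\int_{t_1}^{t_0}\kappa^{1/2}dt\le C\sqrt\beta\,\min\{D,1+T\}^{3/4}. \tag{8}$$

Note that $D\ge1$. For $T\le1$, (8) follows from Lemma 3.2. Let $T\ge1$. Then $\kappa=\mathcal O(\beta)$ and $\int\kappa^2dt=\mathcal O(\beta^2)$, so Hölder's inequality gives the bound $\mathcal O(\sqrt\beta\,T^{3/4})$.

To obtain the bound in terms of $D$, call a component of $\{t\in[t_1,t_0]:\kappa<1/100\}$ *low* if it contains a point with $\kappa<1/200$. A low component other than the whole interval has an endpoint with $\kappa=1/100$. By (4), it then contains an interval of length $1/2$ on which $\kappa\ge1/200$. Lemma 3.3 therefore allows only $\mathcal O(1)$ low components.

By Lemma 3.5, the closure of each low component contributes $\mathcal O(\sqrt\beta\,D^{3/4})$ to the integral. Elsewhere $\kappa\ge1/200$, so $\kappa^{1/2}\le200^{3/2}\kappa^2$, and the contribution is $\mathcal O(\beta^2)$. This proves (8).

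Now take $K$ segments whose gap ranges cover $[\nu_f,\nu_i]$. Shrink them so that their ranges cover exactly this interval and have disjoint interiors. Their logarithmic lengths then sum to $\log(\nu_i/\nu_f)$. The right-hand side of (8) is concave in $T$, so summing (8) proves the theorem. □

**Remark 3.1.** Put $M=I_{PD}/\sqrt\beta$, and suppose that $M\ge\log(\nu_i/\nu_f)$. Theorem 3.1 gives $M/K\le C(1+M/K)^{3/4}$, so $M=\mathcal O(K)$. For a fixed program with nonzero curvature and a fixed interval, the hypothesis holds for all small $\beta$. Thus, in the limit (1), no method taking straight steps in $\mathcal N(\beta)$ improves on the MTY-PC algorithm by more than an absolute constant factor.

**Remark 3.2.** The factor $D^{3/4}$ is not needed for tangent steps from central points. In the moving frame at $t_0$, such a step leads to $(e-\alpha p,\ e-\alpha q)$, whose product is $(1-\alpha)e+\alpha^2z$. It stays in $\mathcal N(\beta)$ only if $\alpha^2\kappa(t_0)\le\beta(1-\alpha)$, where $1-\alpha=\exp(-T)$.

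For $T\ge1$, this forces $\kappa(t_0)\le4\beta\exp(-T)$. Then (4) and Lemma 3.2 give $\kappa(t)=\mathcal O(\beta\exp(t_1-t))$, so the step covers a curvature integral $\mathcal O(\sqrt\beta)$. For $T\le1$, Lemma 3.2 gives the same bound. Hence the idealized MTY-PC algorithm of [5], which recenters exactly, needs at least $C^{-1}I_{PD}/\sqrt\beta$ iterations for every $\beta\le1/2$.

It remains to prove (5).

**Lemma 3.6.** *If $(\bar x,\bar s)\in\mathcal N(\beta)$ has gap $\nu$ and $\beta\le1/2$, then (5) and its dual counterpart hold.*

*Proof.* Let $X=g\bar x$ and $S=\nu^{-1}g^{-*}\bar s$ with $g=g(\log\nu)$. Then $S=X^{-1}+Q_{X^{-1/2}}h$ with $\|h\|\le\beta$. Let $X_i$ be the eigenvalues of $X$, and put $\omega=\|e-X^{-1}\|$, so that $X_i\ge1/(1+\omega)$. The relation $\langle X-e,S-e\rangle=0$ gives

$$\frac{\omega^2}{1+\omega}\le\sum_i\frac{(X_i-1)^2}{X_i}=\langle e-X^{-1},h\rangle\le\beta\omega .$$

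Hence $\omega\le2\beta$, and the sum is at most $2\beta^2\le1/2$. It follows that $X_i\in[1/2,2]$, and then that $\|X-e\|\le2\beta$. The dual statement follows by the symmetry in (J2). □

## 4 Programs Attaining the Lower Bound

The examples in this section have a central path that makes $N$ small displacements, each of size about $\beta/\sqrt N$. The displacements are mutually orthogonal, so their sum has size about $\beta$, and one segment can ignore them all. The curvature integral, however, charges about $(\beta/\sqrt N)^{1/2}$ for each.

**Theorem 4.1.** *Let $\beta\in(0,1/2]$, and let $N$ be an integer with $2\le N\le D/2$. Put $\nu_i=1$ and $\nu_f=2^{-44N}$. There is a strictly feasible program over $\Omega$ with $m$ constraints such that:*

*a) the segment joining the central points with gaps $\nu_i$ and $\nu_f$ lies in $\mathcal N(\beta)$;*

*b) $\kappa\ge C^{-1}\beta/\sqrt N$ for $\nu_f\le\nu\le\nu_i$.*

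*In particular, $\#_{\min}=1$ and $I_{PD}/\sqrt\beta\ge C^{-1}N^{3/4}$.*

We use the following test for membership in a neighborhood.

**Lemma 4.2.** *Let $\frac34e\preceq u\preceq\frac54e$, and suppose that $\|X-u\|\le\sigma$ and $\|S-u^{-1}\|\le\sigma$ with $\sigma\le1/8$. Then $\frac12e\preceq X,S\preceq\frac32e$ and $\|Q_{X^{1/2}}S-e\|\le8\sigma$.*

*Proof.* The first claim follows from (J1). For the second, $Q_{X^{1/2}}S-e=Q_{X^{1/2}}(S-X^{-1})$, which has norm at most $\frac32(\sigma+4\sigma)$ by (J1) and (J5). □

*Proof of Theorem 4.1.* Put

$$\rho=2^{-11},\qquad\varepsilon=\rho\beta/\sqrt N,\qquad\nu_k=\rho^{4k}\quad(0\le k\le N).$$

i) *Construction.* By the definition of $D$, there is an idempotent $e_+$ with $\dim V_+\ge2N$ and $\dim(V_0\oplus V_-)\ge2N$.

Set $u_0=e_+$. For $k=0,\dots,N-1$, choose a unit vector $f_k\in V_+$ with

$$f_k\perp f_0,\dots,f_{k-1},\ u_0^{-1},\dots,u_k^{-1},\qquad\text{and put}\qquad u_{k+1}=u_k+\varepsilon f_k .$$

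There are at most $2N-1$ linear conditions, so the choice is possible. The inverses are taken in the subalgebra $V_+$. They exist because $\|u_k-e_+\|=\varepsilon\sqrt k\le\rho\beta$.

Next choose orthonormal vectors $\bar f_0,\dots,\bar f_{N-1}$ that are orthogonal to $e_-$, each lying in $V_0$ or in $V_-$. Put $\omega_j=1/2$ if $\bar f_j\in V_0$ and $\omega_j=1$ otherwise, and let $\tau_j=\rho^{(4j+2)\omega_j}$. For $0\le k\le N$ define

$$x_k=u_k+\nu_ke_--\varepsilon\sum_{j\ge k}\tau_j\bar f_j,\qquad \ell_k=u_k^{-1}-\sum_{j<k}\frac{\langle u_k^{-1},f_j\rangle}{\tau_j}\bar f_j,\qquad s_k=e_-+\nu_k\ell_k .$$

Each $\ell_k$ is orthogonal to $e_-$ and to every $f_j+\tau_j\bar f_j$. For $j<k$ this holds by the definition of $\ell_k$, and for $j\ge k$ by the choice of $f_j$. Since $N+1\le\min\{m,d-m\}$, there is a subspace $\mathcal L$ of dimension $d-m$ with

$$e_-\in\mathcal L,\qquad f_j+\tau_j\bar f_j\in\mathcal L\quad(0\le j<N),\qquad \ell_k\in\mathcal L^\perp\quad(0\le k\le N).$$

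Take $\mathcal A$ with kernel $\mathcal L$, and put $b=\mathcal Ax_0$ and $c=e_-$. We have

$$x_{k+1}-x_k=\varepsilon(f_k+\tau_k\bar f_k)+(\nu_{k+1}-\nu_k)e_-\in\mathcal L .$$

Thus every pair $(x_k,s_k)$ satisfies the linear constraints. Moreover $\langle x_k,s_k\rangle=\nu_k(\operatorname{tr}e_-+\operatorname{tr}e_+)=r\nu_k$.

ii) *The pairs $(x_k,s_k)$ are almost central.* Let $G_\nu=Q_{e_++\nu^{-1/2}e_-}\in G$. This self-adjoint map multiplies $V_+$, $V_0$, $V_-$ by $1$, $\nu^{-1/2}$, $\nu^{-1}$, respectively. For $j<k$, (J5) gives

$$|\langle u_k^{-1},f_j\rangle|=|\langle u_k^{-1}-u_j^{-1},f_j\rangle|\le4\varepsilon(k-j).$$

Therefore

$$\|G_{\nu_k}x_k-(u_k+e_-)\|\le\varepsilon\sum_{i\ge0}\rho^{2i+1}\le2\rho\varepsilon,$$

$$\|\nu_k^{-1}G_{\nu_k}^{-1}s_k-(u_k+e_-)^{-1}\|\le4\varepsilon\sum_{i\ge1}i\rho^{2i-1}\le8\rho\varepsilon .$$

By Lemma 4.2 and (J2), the program is strictly feasible and $(x_k,s_k)\in\mathcal N(64\rho\varepsilon)$.

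Apply Lemma 3.6 with this opening. It shows that the scaled central points $G_{\nu_k}x(\nu_k)$ and $\nu_k^{-1}G_{\nu_k}^{-1}s(\nu_k)$ are at most $3e$. With (J3) and $3\cdot128\rho=3/16$, it also gives

$$\|G_{\nu_k}(x(\nu_k)-x_k)\|\le\tfrac3{16}\varepsilon,\qquad\|\nu_k^{-1}G_{\nu_k}^{-1}(s(\nu_k)-s_k)\|\le\tfrac3{16}\varepsilon . \tag{9}$$

Since $\|u_k-e_+\|\le\rho\beta$, $\ \|u_k^{-1}-e_+\|\le4\rho\beta$ and $\varepsilon\le\rho\beta$, we may write

$$x(\nu_k)=e_++\nu_ke_-+G_{\nu_k}^{-1}\xi_k,\qquad s(\nu_k)=\nu_ke_++e_-+\nu_kG_{\nu_k}\eta_k,$$

with $\|\xi_k\|,\|\eta_k\|\le5\rho\beta$.

iii) *Proof of a).* Let $(\bar x,\bar s)=\sum_{k\in\{0,N\}}\lambda_k(x(\nu_k),s(\nu_k))$ be a convex combination. Its gap is $\nu=\sum_k\lambda_k\nu_k$, and

$$G_\nu\bar x=e+\sum_k\lambda_kG_\nu G_{\nu_k}^{-1}\xi_k,\qquad \nu^{-1}G_\nu^{-1}\bar s=e+\sum_k\lambda_k\frac{\nu_k}{\nu}G_\nu^{-1}G_{\nu_k}\eta_k .$$

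The operators applied to $\xi_k$ and $\eta_k$ are self-adjoint, with eigenvalues of the form $\lambda_k(\nu_k/\nu)^\omega$, $\omega\in\{0,\frac12,1\}$. These are at most $1$, because $\lambda_k\le1$ and $\lambda_k\nu_k\le\nu$. Both scaled points therefore lie within $10\rho\beta$ of $e$. Lemma 4.2 gives $(\bar x,\bar s)\in\mathcal N(80\rho\beta)\subseteq\mathcal N(\beta)$.

iv) *Proof of b).* Fix $1\le k\le N-1$ and put $\phi(\nu)=\langle f_k,x(\nu)\rangle$. By iii) and Lemma 3.6, $G_\nu x(\nu)\preceq3e$ on $[\nu_N,\nu_0]$. Since $G_\nu f_k=f_k$, (J3) and (3) give

$$|\ddot\phi|\le\|G_\nu\ddot x\|\le3\|\ddot x\|_x\le6\kappa/\nu^2 .$$

For $l=k-1,\,k,\,k+1$, the numbers $\langle f_k,x_l\rangle$ are $0,\,0,\,\varepsilon$. By (9), each differs from $\phi(\nu_l)$ by at most $3\varepsilon/16$.

Interpolate $\phi$ linearly between $\nu_{k+1}$ and $\nu_{k-1}$. At $\nu_k$, the interpolant gives weight at least $1-\rho^4$ to $\nu_{k+1}$. It therefore exceeds $\phi(\nu_k)$ by at least $(1-\rho^4-\frac38)\varepsilon\ge\varepsilon/2$. On the other hand, the interpolation error is the integral of $\ddot\phi(\nu)$ against the kernel

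$$\frac{(\min\{\nu,\nu_k\}-\nu_{k+1})(\nu_{k-1}-\max\{\nu,\nu_k\})}{\nu_{k-1}-\nu_{k+1}}\in[0,\nu].$$

Hence

$$\frac\varepsilon2\le\int_{\nu_{k+1}}^{\nu_{k-1}}\nu\,|\ddot\phi|\,d\nu\le6\int_{\log\nu_{k+1}}^{\log\nu_{k-1}}\kappa\,dt .$$

The last interval has the fixed length $88\log2$. Thus $\kappa\ge C^{-1}\varepsilon$ at some point of it. By the second inequality in (4), the same holds on the whole interval with a larger absolute constant. These intervals cover $[\log\nu_N,0]$, which proves b).

Finally, integrating $\kappa^{1/2}$ over this interval of length $44N\log2$ gives $I_{PD}\ge C^{-1}\sqrt\beta\,N^{3/4}$. □

**Remark 4.1.** By Remark 3.2, the idealized MTY-PC algorithm needs at least $C^{-1}N^{3/4}$ iterations on these programs. A single straight step from the same starting point achieves the same reduction of the gap.

## 5 Notes on LP, SDP and Second-Order Cone Programs

Theorems 3.1 and 4.1 together prove (2). They also determine the ratio when the total reduction of the gap is limited.

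**Theorem 5.1.** *Let $\Omega$ be a symmetric cone of dimension $d$. Let $1\le m\le d-1$, $\ \beta\in(0,1/2]$ and $T\in[1,\infty]$. Then*

$$\sup\ \frac{I_{PD}(\nu_f,\nu_i)/\sqrt\beta}{\#_{\min}(\nu_i,\nu_f,\beta)}=\Theta\big(\min\{D,T\}^{3/4}\big).$$

*The supremum is over all strictly feasible programs over $\Omega$ with $m$ independent constraints, and all $0<\nu_f<\nu_i$ with $\log(\nu_i/\nu_f)\le T$.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, let $N=\lfloor\min\{D/2,T/31\}\rfloor$. If $N\ge2$, apply Theorem 4.1, noting that $44\log2<31$.

Otherwise $\min\{D,T\}<62$, and it suffices to find a program with ratio at least $C^{-1}$. Since $d\ge2$, there are two orthogonal primitive idempotents $e_1,e_2$. The elements $p=\frac65e_1+\frac25e_2$ and $q=e-p$ are orthogonal. Choose $\mathcal L$ of dimension $d-m$ with $p\in\mathcal L$ and $q\in\mathcal L^\perp$, and choose $b$ and $c$ so that $x(1)=s(1)=e$.

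Then $\kappa(0)=6\sqrt2/25$. The pairs $(e-\alpha p,\ e-\alpha q)$ with $0\le\alpha\le\sqrt\beta/2$ are strictly feasible and satisfy $\alpha^2\kappa(0)\le\beta(1-\alpha)$. They therefore form a segment in $\mathcal N(\beta)$. Its logarithmic length lies in $[\sqrt\beta/2,1]$, so (4) gives $I_{PD}\ge C^{-1}\sqrt\beta$. □

For the standard cones, $\gamma$ is read off from the dimensions of the faces:

- The orthant $\mathbb R^n_+$ has faces of every dimension up to $n$.
- The semidefinite cone $\mathbb S^n_+$ has faces of dimensions $k(k+1)/2$. Consecutive values differ by at most $n$, so $n(n-1)/4\le\gamma\le n(n+1)/4$.
- The second-order cone $\mathbb L^n$ of dimension $n$ has faces of dimensions $0$, $1$ and $n$.

With $T=\infty$ and $n\ge2$, Theorem 5.1 gives the following orders for the supremum.

| Cone | Rank | Order for given $m$ | Largest order over $m$ |
|---|---|---|---|
| $\mathbb R^n_+$ | $n$ | $\min\{m,n-m\}^{3/4}$ | $n^{3/4}$ |
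| $\mathbb S^n_+$ | $n$ | $\min\{m,\frac{n(n+1)}2-m\}^{3/4}$ | $n^{3/2}$ |
| $\mathbb L^n$ | $2$ | $1$ | $1$ |
| $\mathbb L^n\times\mathbb L^n$ | $4$ | $\min\{m,2n-m\}^{3/4}$ | $n^{3/4}$ |

The estimate (1) has the same form for all these cones, and the classical iteration bound $\mathcal O(\sqrt r\log(\nu_i/\nu_f))$ at a fixed opening sees only the rank. The distance from (1) to the optimal number of steps depends instead on $m$ and on the dimensions of the faces.

## 6 Conclusions

For every opening $\beta\le1/2$, a method taking straight steps in $\mathcal N(\beta)$ needs at least $C^{-1}D^{-3/4}I_{PD}/\sqrt\beta$ of them. For every symmetric cone and every number of constraints, the factor $D^{3/4}$ cannot be reduced by more than an absolute constant. The factor disappears when $I_{PD}/\sqrt\beta\ge\log(\nu_i/\nu_f)$, which includes the asymptotic regime of [5].

We have not optimized the constants. The extremal examples have $\#_{\min}=1$, and we do not claim that Theorem 3.1 is sharp for each prescribed larger value of $\#_{\min}$. Wide neighborhoods and curved predictor arcs are outside the scope of these results.
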